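# A classification of the NT scaling rules that give unique weighted centers over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Nesterov–Todd (NT) scaling factors the quadratic representation of the scaling point $u$ as $P(u)=gg^*$. The choice of the factor does not affect the central path, but it changes the scaled weighted complementarity problem. In every Euclidean Jordan algebra, and with no continuity assumption, we determine all rules $u\mapsto g(u)$ under which strictly feasible monotone problems have a unique weighted center for every positive weight that is diagonal in a fixed Jordan frame. Up to a fixed automorphism, they are the block Cholesky factorizations with pivots of rank one or two. Each pivot of rank two is split according to a family of hyperbolic geodesics satisfying an explicit cross-ratio inequality. For each such rule, a full-NT step method started near a specified central point computes the weighted center in $O(\kappa\sqrt r+\sqrt\kappa\log(1/\varepsilon))$ iterations, where $r$ is the rank and $\kappa$ is the condition number of the weight. On a nonpolyhedral cone, no rule gives uniqueness for all interior weights, or even for all those with $\kappa\le225$.

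**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, Nesterov–Todd scaling, weighted center, interior-point method

**AMS Subject classification:** 90C51, 90C33, 17C20

## 1. Introduction

In the weighted linear complementarity problem (WLCP) of Potra [15], the zero in the complementarity equation is replaced by a weight $w$ from the cone. Over the nonnegative orthant, a strictly feasible monotone problem has exactly one solution for each positive weight. This fact underlies the target-following methods of Jansen et al. [10] and the full-Newton step method of Asadi et al. [1]. Monteiro and Pang [12] and Yoshise [17] obtained the corresponding result for the equation $x\circ s=w$ over semidefinite and symmetric cones.

Most interior-point methods (IPMs) over symmetric cones scale this equation before linearizing it. Kheirfam and Aniversario [11] proposed a full-NT step IPM for the WLCP based on
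$$P(u)^{-1/2}x\circ P(u)^{1/2}s=w,$$
where $u$ is the scaling point of Nesterov and Todd [14]. This is equivalent to $x\circ s=w$ when $w$ is a multiple of the identity, but not in general. For matrices, the left side has the eigenvalues of $XS$, whereas $(XS+SX)/2$ has them only if $X$ and $S$ commute. Moreover, $P(u)^{1/2}$ is only one of many cone automorphisms $g$ with $gg^*=P(u)$. All of them give the same central path, but they give different weighted problems. One must therefore ask which factors make the scaled problem well posed.

Earlier work treats particular choices. Sturm and Zhang [16] proved the existence of weighted centers in the $v$-space of semidefinite optimization. Monteiro and Zanjácomo [13] obtained weighted paths for several scaled maps, including the symmetric NT map, for weights in suitable cones around the identity. Chua [3] showed that Cholesky factors give unique centers for all positive diagonal weights. He extended this construction, with weighted barriers and a target-following algorithm, to symmetric cones [4]. To our knowledge, no converse has been established.

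In this paper we classify all factors that depend on the scaling point alone. We call such a choice a scaling rule, and we prove the following.

- A rule gives unique centers for all positive weights diagonal in a fixed frame if and only if, up to a fixed automorphism, it is block triangular with blocks of rank at most two, and its blocks of rank two satisfy the inequality (3.5) (Theorem 1). Chua's centers correspond to blocks of rank one.
- Such a rule can be primal–dual symmetric exactly when the cone is a product of half-lines and second-order cones (Corollary 1).
- In a simple algebra, the same block structure is forced on every convex weighted barrier that is linear in the weights and makes them the complementarity eigenvalues (Corollary 2).
- On a nonpolyhedral cone, every rule loses uniqueness for some interior weight of condition number at most $225$ (Theorem 2).
- For every rule in the classification and every positive diagonal weight, full-NT steps solve the scaled monotone problem with an explicit iteration bound (Theorem 3).

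These results concern the scaled equation, not the unscaled equation $x\circ s=w$. Sect. 2 introduces scaling rules and the algorithm. Sect. 3 contains the classification, and Sect. 4 the iteration bound. Sect. 5 closes with some remarks.

## 2. The scaled WLCP and its centers

The Jordan-algebraic facts that we use can be found in [6, Chapters III, IV and VI]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$, and $\Omega=\operatorname{int}(\mathcal K)$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. Put
$$L(x)y=x\circ y,\qquad P(x)=2L(x)^2-L(x^2),\qquad a\,\square\, b=L(a\circ b)+[L(a),L(b)].$$
Let $G$ be the group of linear automorphisms of $\mathcal K$, and write $h^{-*}=(h^*)^{-1}$. Every $h\in G$ has the form $P((he)^{1/2})k$, where $k$ is an automorphism of the algebra and hence is orthogonal. Furthermore,
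$$P(hx)=hP(x)h^*,\qquad h^{-*}e=(he)^{-1},\qquad h(a\,\square\, b)h^{-1}=ha\,\square\, h^{-*}b. \tag{2.1}$$

Fix a Jordan frame $c_1,\dots,c_r$, with off-diagonal Peirce spaces $V_{ij}$, and let
$$\mathcal D=\Big\{\sum_i w_ic_i:\ w_1,\dots,w_r>0\Big\}.$$
For an index set $I$, put $e_I=\sum_{i\in I}c_i$. Then $Q_I=P(e_I)$ is the orthogonal projection onto a subalgebra $\mathcal J_I$, whose open cone we denote by $\Omega_I$. An element of $\mathcal K$ lies in $\mathcal J_I$ if and only if it is orthogonal to $e-e_I$. We call $I$ *elementary* if $|I|=1$, or if $I=\{i,j\}$ and $V_{ij}\ne0$. For $z\in V_{ij}$,
$$\lambda c_i+z+\mu c_j\ \text{ has rank one}\quad\Longrightarrow\quad 2\lambda\mu=\|z\|^2. \tag{2.2}$$

Let $A,B$ be linear maps of $\mathcal J$ and let $q\in\mathcal J$. The problem with constraint $Ax+Bs=q$ is *monotone* if $(x,s)\mapsto Ax+Bs$ is surjective and $\langle\Delta x,\Delta s\rangle\ge0$ on its kernel. It is *strictly feasible* if the constraint has a solution in $\Omega\times\Omega$. Symmetric cone optimization (SCO) is the monotone case in which the constraint defines a set $(x^0+\mathcal L)\times(s^0+\mathcal L^\perp)$, with $\mathcal L$ a subspace.

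Each pair $x,s\in\Omega$ has a unique scaling point $u\in\Omega$ with $x=P(u)s$ [8, Lemma 3.2].

**Definition 1.** A *scaling rule* is any map $g:\Omega\to G$ with $g(u)e=u$, or equivalently $g(u)g(u)^*=P(u)$. For a pair with scaling point $u$, put
$$v(x,s)=g(u)^{-1}x=g(u)^*s.$$
A *$w$-center* is a solution of
$$Ax+Bs=q,\qquad v(x,s)^2=w,\qquad x,s\in\Omega. \tag{2.3}$$
The rule is *admissible* if every SCO problem has at most one $w$-center for every $w\in\mathcal D$.

The rule used in [11] is $g(u)=P(u)^{1/2}$. For a general rule, define the rank-one elements
$$a_i(u)=g(u)c_i,\qquad b_i(u)=g(u)^{-*}c_i$$
of $\mathcal K$. They satisfy
$$\sum_ia_i(u)=u,\qquad a_i(u)=P(u)b_i(u),\qquad\langle a_i(u),b_j(u)\rangle=\delta_{ij}.$$
The pairs with $v(x,s)=v$ are exactly the pairs $(g(u)v,\,g(u)^{-*}v)$, $u\in\Omega$. For diagonal weights only the maps $a_i$ matter, so in that context we identify rules with the same $a_i$. Primes will indicate evaluation at a second point $u'$.

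**Lemma 1.** *A rule is admissible if and only if*
$$\langle a_i-a_i',\,b_i-b_i'\rangle\le0,\quad\text{that is,}\quad\langle a_i,b_i'\rangle+\langle a_i',b_i\rangle\ge2, \tag{2.4}$$
*for all $i$ and all $u,u'\in\Omega$. In this case every monotone problem has at most one $w$-center for each $w\in\mathcal D$.*

*Proof.* For $u\ne u'$, put
$$\Phi(v)=\big\langle g(u)v-g(u')v,\ g(u)^{-*}v-g(u')^{-*}v\big\rangle. \tag{2.5}$$
Strict convexity of $-\log\det$ gives $\Phi(e)=\langle u-u',u^{-1}-u'^{-1}\rangle<0$.

Suppose that $\Phi(v)=0$ for some $v\in\Omega$. The two pairs in (2.5) have different scaling points, so they are distinct. Both are $v^2$-centers of an SCO problem with $\mathcal L=\mathbb R\,(g(u)v-g(u')v)$. If (2.4) fails, then $\Phi(c_i)>0$, and such a $v$ exists on the open segment from $e$ to $c_i$. Thus the rule is not admissible.

Conversely, we have
$$\Phi\Big(\sum_i v_ic_i\Big)=\sum_{i,j}v_iv_j\langle a_i-a_i',b_j-b_j'\rangle .$$
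For $i\neq j$ the coefficient is $-\langle a_i,b_j'\rangle-\langle a_i',b_j\rangle\le0$. Under (2.4), all coefficients are nonpositive, and their sum is negative. Hence $\Phi<0$ on $\mathcal D$, and the two pairs cannot both be feasible for a monotone problem. ∎

Two operations preserve (2.4). The *dual* rule $u\mapsto g(u^{-1})^{-*}$ interchanges the roles of $a_i$ and $b_i$. The *translate* of $g$ by $h\in G$ is the rule $u\mapsto h^{-1}g(hu)$. Translating by $g(u)$ moves $u$ to $e$ and gives $g(e)=\mathrm{id}$. We call this *normalizing at $u$*.

Let $I_1,\dots,I_m$ be an ordered partition of the indices, and put $F_l=I_1\cup\dots\cup I_l$. An element $h\in G$ is *block triangular* if $h\mathcal J_{F_l}=\mathcal J_{F_l}$ for all $l$. Passing to dual faces shows that this is equivalent to $h^*\mathcal J_{F_l^c}=\mathcal J_{F_l^c}$ for all $l$. The *diagonal block*
$$h_{[l]}=Q_{I_l}h|_{\mathcal J_{I_l}}$$
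is the map induced by $h$ on $\mathcal J_{F_l}/(\mathcal J_{F_l}\cap\mathcal J_{F_{l-1}^c}^\perp)\cong\mathcal J_{I_l}$. Thus $h\mapsto h_{[l]}$ is a homomorphism into the automorphism group of $\Omega_{I_l}$.

By the Gauss decomposition [6, Section VI.3], each $u\in\Omega$ equals $he$ for some block triangular $h$. The *pivots* $u_{[l]}=h_{[l]}e_{I_l}$ do not depend on the choice of $h$, since a block triangular automorphism of the algebra fixes every $e_{I_l}$. For matrices, they are the usual Schur complements.

**Lemma 2.** *Let $g(u)$ and $g(u')$ be block triangular, and let $i\in I_l$. Then (2.4) holds if and only if it holds with $g(u)_{[l]},g(u')_{[l]}$ in place of $g(u),g(u')$. If it holds and $u_{[l]}=u'_{[l]}$, then $g(u)_{[l]}c_i=g(u')_{[l]}c_i$.*

*Proof.* The first claim follows from
$$\langle a_i',b_i\rangle=\langle g(u)^{-1}g(u')c_i,c_i\rangle=\langle g(u)_{[l]}^{-1}g(u')_{[l]}c_i,c_i\rangle .$$
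For the second, put $z=g(u)_{[l]}c_i-g(u')_{[l]}c_i$. The inequality for the diagonal blocks reads $\langle z,P(u_{[l]})^{-1}z\rangle\le0$ in $\mathcal J_{I_l}$, so $z=0$. ∎

For the algorithm, let $g$ be admissible and let $w=\sum w_ic_i\in\mathcal D$. Multiplying $x,s,q$ by a common positive factor leaves $u$ unchanged, so we may assume $\max_iw_i=1$. Put $\kappa=1/\min_iw_i$ and
$$\bar v(t)=\sum_i\max\{\sqrt{w_i},t\}\,c_i,\qquad\delta(x,s;t)=\|v(x,s)-\bar v(t)\|.$$
We use the NT direction with the square-root right-hand side of Darvay [5]:
$$A\Delta x+B\Delta s=0,\qquad d_x+d_s=2\big(\bar v(t)-v(x,s)\big), \tag{2.6}$$
where $d_x=g(u)^{-1}\Delta x$ and $d_s=g(u)^*\Delta s$. For a monotone problem this square system is nonsingular.

> **Algorithm: Full-NT step IPM for the scaled WLCP**
>
> **Input**
> An accuracy $0<\varepsilon<1$;
> A strictly feasible pair $(x,s)$ with $\|v(x,s)-e\|\le1/8$;
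>
> Set $t:=1$;
> **while** $\|v(x,s)^2-w\|>\varepsilon$ **do**
> &emsp;Solve (2.6) and set $(x,s):=(x+\Delta x,s+\Delta s)$;
> &emsp;Set $t:=\max\{t-t^3/(20\sqrt r),\ \kappa^{-1/2}\}$;
> **end while**.

## 3. Analysis of the scaling rules

In Lemmas 3–7, $g$ is an admissible rule. We call
$$\Lambda_I(u)=\Omega\cap\big(u+g(u)\mathcal J_I\big)$$
the *$I$-leaf* through $u$. We first show that uniqueness forces regularity, and that motion along an $I$-leaf affects only the indices in $I$.

**Lemma 3.**

(i) *The maps $a_i,b_i$ are locally Lipschitz. If $P(u')b_i=a_i$, then $(a_i',b_i')=(a_i,b_i)$.*

(ii) *A point $u'$ lies in $\Lambda_I(u)$ if and only if $(a_k',b_k')=(a_k,b_k)$ for all $k\notin I$. After normalizing at $u$, the maps $g(y+e-e_I)$, $y\in\Omega_I$, commute with $L(c_k)$ for $k\notin I$ and restrict to an admissible rule on $\mathcal J_I$.*

(iii) *At $\sum_j t_ja_j(u)$, with all $t_j>0$, the $i$th pair is $(t_ia_i(u),t_i^{-1}b_i(u))$. Moreover, for all $u,u'$,*
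$$\langle a_i,b_i'\rangle\langle a_i',b_i\rangle\ge1. \tag{3.1}$$

(iv) *Let $Z$ be nonempty and closed in $\Omega$. If $\Lambda_I(u)\subset Z$ for all $u\in Z$ and all elementary $I$, then $Z=\Omega$.*

*Proof.* (i) By (2.4),
$$\langle P(u')(b_i-b_i'),b_i-b_i'\rangle\le\langle P(u')b_i-a_i,\,b_i-b_i'\rangle .$$
Therefore
$$\lambda_{\min}(u')^2\|b_i-b_i'\|\le\|P(u')b_i-a_i\|=\|(P(u')-P(u))b_i\|.$$
Both claims follow, since $\|b_i\|\le\|u^{-1}\|$.

(ii) Normalize at $u$. If $u'\in\Lambda_I(e)$, then $P(u')c_k=c_k$ for $k\notin I$, and (i) applies. Conversely, suppose that $a_k'=b_k'=c_k$ for $k\notin I$. By (2.1), $g(u')$ commutes with $c_k\,\square\,c_k=L(c_k)$. Hence $g(u')$ and its adjoint preserve $\mathcal J_I$, and $u'=g(u')e_I+e-e_I\in\Lambda_I(e)$. The restrictions inherit (2.4).

(iii) Apply (ii) successively to the singletons. Then (2.4) gives $t\langle a_i,b_i'\rangle+t^{-1}\langle a_i',b_i\rangle\ge2$ for all $t>0$, which implies (3.1).

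(iv) Otherwise choose $u_0\in\Omega\setminus Z$ so close to a boundary point of $Z$ in $\Omega$ that it has a nearest point $u\in Z$. Then $u_0-u$ is orthogonal to $g(u)\mathcal J_I$ for every elementary $I$. These subspaces span $\mathcal J$, a contradiction. ∎

By (2.1) and Lemma 3(i), the projection
$$\Pi_I(u)=g(u)Q_Ig(u)^{-1}=P\Big(\sum_{i\in I}a_i(u)\Big)P\Big(\sum_{i\in I}b_i(u)\Big)$$
is locally Lipschitz in $u$.

For an elementary pair $\{i,j\}$, write $i\to j$ *at $u$* if the ray $\mathbb R_+a_i$ is not constant on $\Lambda_{\{i,j\}}(u)$. Write $i\rightleftarrows j$ if both arrows are present. We shall prove that these arrows do not depend on $u$ and form no directed triangle.

**Lemma 4.** *Let $\{i,j\}$ be an elementary pair.*

(i) *At each point, at least one of $i\to j$ and $j\to i$ holds. The arrow $i\to j$ holds if and only if the ray of $b_j$ is not constant on the leaf. The set where it holds is open.*

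(ii) *If $g(e)=\mathrm{id}$ and $y\in V_{ij}$, there are $\beta_t,\gamma_t\in V_{ij}$, bounded as $t\to0$, such that $\beta_t+\gamma_t=y$ and*
$$\begin{aligned}a_i(e+ty)&=c_i+t\beta_t+O(t^2),& b_i(e+ty)&=c_i-t\gamma_t+O(t^2),\\ a_j(e+ty)&=c_j+t\gamma_t+O(t^2),& b_j(e+ty)&=c_j-t\beta_t+O(t^2).\end{aligned}$$

*Proof.* (i) If both rays were constant, the leaf would have dimension at most two. In an algebra of rank two, orthogonal rank-one elements of the cone determine each other's rays, which gives the second claim. Finally, suppose that $u'\in\Lambda_{\{i,j\}}(u)$ has a different ray $\mathbb R_+a_i$ from $u$. For $\tilde u$ near $u$, the points $\tilde u$ and $\tilde u+\Pi_{\{i,j\}}(\tilde u)(u'-u)$ lie on one leaf and also have different rays.

(ii) The elements $a_i(e+ty)$ and $a_j(e+ty)$ lie in $\mathcal J_{\{i,j\}}$, and they are within $O(t)$ of $c_i$ and $c_j$. By (2.2), their respective $c_j$- and $c_i$-components are $O(t^2)$. Their sum is $c_i+c_j+ty$, which gives their expansions. Now apply $P(e+ty)^{-1}=\mathrm{id}-2tL(y)+O(t^2)$. ∎

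The main work takes place in a simple algebra of rank three, where all $V_{ij}$ have the same dimension $d$. For $z\in V_{ij}$, put $N_{ij}(z)=2z\,\square\,c_i$, and let $k$ be the third index. The Peirce multiplication rules give $N_{ij}(z)^*=N_{ji}(z)$. They also show that $N_{ij}(z)$ acts by
$$c_i\mapsto z,\qquad V_{ij}\ni y\mapsto\langle z,y\rangle c_j,\qquad V_{ik}\ni y\mapsto 2z\circ y,$$
and vanishes on the other Peirce spaces.

The spaces $\mathfrak g_{ij}=N_{ij}(V_{ij})$ are the root spaces of the Lie algebra of $G$ with respect to $L(c_1),L(c_2),L(c_3)$ [6, Section VI.3]. Let $\mathfrak g_0$ be the centralizer of these three operators in that Lie algebra, and put $\mathfrak n_{ij}=\mathfrak g_{ij}+\mathfrak g_{ji}$. Then
$$[\mathfrak n_{ij},\mathfrak n_{jk}]\subset\mathfrak n_{ik},\qquad[\mathfrak n_{ij},\mathfrak n_{ij}]\subset\mathfrak g_0 .$$
The spaces $\mathfrak g_0,\mathfrak n_{12},\mathfrak n_{13},\mathfrak n_{23}$ are mutually orthogonal for the trace form $\operatorname{Tr}(ST)$, and
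$$\operatorname{Tr}\big[(N_{ij}(\beta)+N_{ji}(\gamma))^2\big]=(4+d)\langle\beta,\gamma\rangle. \tag{3.2}$$

Put $\mathcal V=V_{12}+V_{13}$ and $\phi(a)=2L(a)|_{\mathcal V}$ for $a\in\mathcal J_{\{2,3\}}$. Then [6, Proposition IV.4.1]
$$\phi(a)\phi(b)+\phi(b)\phi(a)=2\phi(a\circ b).$$
Consequently $2(a\,\square\,b)|_{\mathcal V}=\phi(a)\phi(b)$. The map $\pi=\phi(c_2)$ is the projection onto $V_{12}$. For $z\in V_{23}$, the map $\phi(z)$ interchanges $V_{12}$ and $V_{13}$, and its square is $\frac12\|z\|^2\,\mathrm{id}$.

Suppose that $g(e)=\mathrm{id}$ and that all $a_i$ are differentiable at $e$. Then $\beta_t,\gamma_t$ in Lemma 4 have limits $\beta,\gamma$ that are linear in $y$. We obtain $d$-dimensional spaces
$$W_{ij}=\{N_{ij}(\beta)+N_{ji}(\gamma):y\in V_{ij}\}\subset\mathfrak n_{ij},$$
on which $\langle\beta,\gamma\rangle\ge0$ by (2.4).

**Lemma 5.** *In this setting, the following statements hold.*

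(i) *$[W_{ij},W_{jk}]\subset W_{ik}$ for distinct $i,j,k$.*

(ii) *If $2\rightleftarrows3$ at $e$, then $W_{12}+W_{13}$ equals $\mathfrak g_{12}+\mathfrak g_{13}$ or $\mathfrak g_{21}+\mathfrak g_{31}$.*

*Proof.* The map $S\mapsto(Sc_1,S^*c_1)$ identifies $\mathfrak n_{12}+\mathfrak n_{13}$ with $\mathcal V\times\mathcal V$. It carries $W_{12}+W_{13}$ onto
$$\mathcal W=\{(Da_1(e)y,\,-Db_1(e)y):y\in\mathcal V\}.$$
The two components of the displayed pair add up to $y$, and their inner product is nonnegative.

*Step 1: every point of $\Lambda_{\{2,3\}}(e)$ gives a splitting of $\mathcal W$.* Let $u$ lie in this leaf and put $h=g(u)$. Both $h$ and $h^{-*}$ fix $c_1$ and preserve $\mathcal V$. For $y\in V_{1j}$, apply Lemma 4(ii) to the rule normalized at $u$. Along a suitable sequence $t\downarrow0$,
$$a_1(h(e+ty))=c_1+th\beta+o(t),\qquad b_1(h(e+ty))=c_1-th^{-*}\gamma+o(t),$$
where $\beta,\gamma\in V_{1j}$ and $\beta+\gamma=y$.

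Let $(\beta',\gamma')\in\mathcal W$ have the sum $y'=h\beta+h^{-*}\gamma$. Apply (2.4) at $h(e+ty)$ and $e+ty'$, divide by $t^2$, and pass to the limit. This gives
$$\|h\beta-\beta'\|^2=\langle h\beta-\beta',\,\gamma'-h^{-*}\gamma\rangle\le0 .$$
Hence $(h\beta,h^{-*}\gamma)\in\mathcal W$.

Since $y$ was arbitrary, $\mathcal W$ meets each of the complementary spaces $hV_{1j}\times h^{-*}V_{1j}$, $j=2,3$, in dimension at least $d$. It is therefore the sum of these intersections, and so it is invariant under
$$(\pi_u,\pi_u^*),\qquad\pi_u=h\pi h^{-1}=\phi(a_2(u))\,\phi(b_2(u)). \tag{3.3}$$

*Step 2: proof of (i).* Let $T=N_{23}(\beta)+N_{32}(\gamma)\in W_{23}$. On $\mathcal V$ we have $T=\phi(\beta)\pi+\pi\phi(\gamma)$. The derivative of $\pi_u$ at $e$ in the direction $\beta+\gamma$ is $\dot\pi=\phi(\beta)\pi-\pi\phi(\gamma)$. Since
$$\dot\pi(2\pi-\mathrm{id})=T,\qquad\dot\pi^*(2\pi-\mathrm{id})=-T^*,$$
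the space $\mathcal W$ is invariant under $\hat T=(T,-T^*)$. Because $Tc_1=T^*c_1=0$, the map $\hat T$ corresponds to $S\mapsto[T,S]$. Permuting the indices gives (i).

*Step 3: the pure case of (ii).* Call $W_{ij}$ *pure* if it equals $\mathfrak g_{ij}$ or $\mathfrak g_{ji}$. We prove (ii) when one of $W_{12},W_{13}$ is pure, say $W_{12}$.

If $W_{12}=\mathfrak g_{12}$, then $V_{12}\times\{0\}\subset\mathcal W$. As $2\to3$, we can choose $u$ in the leaf with
$$a_2(u)=\lambda c_2+z+\mu c_3,\qquad b_2(u)=\lambda'c_2+z'+\mu'c_3,\qquad\mu>0 .$$
Here $\lambda\lambda'\ge1$ by (3.1). From (3.3),
$$(\mathrm{id}-\pi)\pi_u\pi=\phi(\lambda'z+\mu z')\pi .$$
If $\lambda'z+\mu z'=0$, then (2.2) gives $\langle z,z'\rangle=-2\lambda\lambda'$ and $\mu\mu'=\lambda\lambda'$. This yields $\langle a_2(u),b_2(u)\rangle=0$, which is false. Thus the displayed map sends $V_{12}$ onto $V_{13}$, and $\mathcal W=\mathcal V\times\{0\}$.

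If $W_{12}=\mathfrak g_{21}$, use $3\to2$ to choose $u$ with $\mu'>0$. The same argument with $\pi_u^*$ gives $\mathcal W=\{0\}\times\mathcal V$.

*Step 4: no other case occurs.* A space $W_{ij}$ that is not pure contains an element with $\beta\neq0$ and $\gamma\ne0$, and then $i\rightleftarrows j$. Suppose that neither $W_{12}$ nor $W_{13}$ is pure. Then $1\rightleftarrows2$. Step 3, with the index $3$ in the role of $1$, shows that $W_{23}$ is not pure either.

Choose $T\in W_{23}$ with $\beta,\gamma\ne0$. On $\mathcal V$, the map $T$ is invertible, and the symmetric part of $T^2$ is $\frac12\langle\beta,\gamma\rangle\,\mathrm{id}$. Hence $T^2$ has no eigenvalue in $(-\infty,0]$, and $\hat T$ has none on the imaginary axis.

On the other hand, $\hat T$ is skew-adjoint for the quadratic form $(\xi,\eta)\mapsto\langle\xi,\eta\rangle$, which is nonnegative on $\mathcal W$. On the quotient of $\mathcal W$ by the radical of this form, $\hat T$ can have only imaginary eigenvalues. The quotient must be zero. By (3.2), the trace form therefore vanishes on $W_{12}+W_{13}$. Invertibility of $\hat T$ also gives $[W_{23},W_{12}]=W_{13}$.

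These conclusions hold for every permutation of the indices. Thus the trace form vanishes on $W=W_{12}+W_{13}+W_{23}$, and the Lie algebra $\mathfrak h$ generated by $W$ satisfies $[\mathfrak h,\mathfrak h]=\mathfrak h\neq0$.

Let $\mathfrak h_0$ consist of the elements of $\mathfrak g_0$ that normalize all three spaces $W_{ij}$. By (i) and the Jacobi identity, $[W_{ij},W_{ij}]$ normalizes $W_{ik}$ and $W_{jk}$. It therefore also normalizes their bracket $W_{ij}$. Hence $W+\mathfrak h_0$ is a Lie algebra, and it contains $\mathfrak h$. It is orthogonal to $W$ for the trace form.

The radical of the trace form on $\mathfrak h$ is thus an ideal containing the generators, so the form vanishes on $\mathfrak h$. By Cartan's criterion, a Lie algebra of real matrices with zero trace form is solvable (complexify and apply [9, Section 4.3]). This contradicts $[\mathfrak h,\mathfrak h]=\mathfrak h\ne0$. ∎

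**Lemma 6.** *If $\mathcal J$ is simple of rank three, the arrows do not depend on $u$ and form no directed triangle.*

*Proof.* By Lemma 3(i) and Rademacher's theorem, Lemma 5 applies after normalizing at almost any point.

Suppose first that no pair has both arrows at any point. By Lemma 4(i) and connectedness of $\Omega$, the arrows are constant. At a point of differentiability, $i\to j$ implies $W_{ij}=\mathfrak g_{ij}$, since the ray of $a_j$ is constant on the leaf. A triangle $1\to2\to3\to1$ would put the nonzero subspace $[\mathfrak g_{12},\mathfrak g_{23}]$ of $\mathfrak g_{13}$ inside $W_{13}=\mathfrak g_{31}$. This is impossible.

Otherwise, after renumbering, let $U$ be a component of the open set on which $2\rightleftarrows3$. Let $Q$ be the orthogonal projection onto $\mathcal V$. By Lemmas 3 and 5(ii), for almost every $u\in U$ there is $\chi(u)\in\{0,1\}$ such that
$$\begin{aligned}Da_1(u)\,g(u)&=g(u)\big(Q_{\{1\}}+\chi(u)Q\big),\\ Db_1(u)\,g(u)&=-g(u)^{-*}\big(Q_{\{1\}}+(1-\chi(u))Q\big).\end{aligned} \tag{3.4}$$

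We show that $\chi$ is constant by adapting the two-gradient argument of Ball and James [2]. Put $\nu(a)=a/\operatorname{tr}(a)$ and $f=\nu(a_1)$. Then $Df=\chi M$ almost everywhere, where
$$M=D\nu(a_1)\,(\mathrm{id}-\Pi_{\{1\}}-\Pi_{\{2,3\}})$$
is locally Lipschitz and has rank $2d\ge2$. Near any point of $U$, two coordinates of $f$ therefore satisfy $\mathrm df_p=\chi\omega_p$, $p=1,2$, with linearly independent Lipschitz one-forms $\omega_1,\omega_2$. Complete these forms locally to a Lipschitz coframe.

Let $n=\dim\mathcal J$. Each monomial of degree $n-1$ in the coframe contains $\omega_1$ or $\omega_2$. Thus every smooth $(n-1)$-form $\eta$ with compact support in this neighborhood can be written as
$$\eta=\omega_1\wedge\psi_1+\omega_2\wedge\psi_2,\qquad|\psi_p|\le C|\eta|,$$
with Lipschitz forms $\psi_p$. Stokes' theorem, after mollification, gives $\int\mathrm df_p\wedge\mathrm d\psi_p=0$. Hence
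$$\Big|\int\chi\,\mathrm d\eta\Big|=\Big|\sum_{p=1}^2\int\chi\,\mathrm d\omega_p\wedge\psi_p\Big|\le C'\int|\eta| .$$
So $\chi$ has a locally bounded weak gradient and a continuous representative. Its values lie in $\{0,1\}$, so it is constant on $U$.

By (3.4), the ray of $a_1$ or that of $b_1$ is constant on $U$. Duality reverses arrows by Lemma 4(i), so we may assume that it is the ray of $b_1$. Normalize at a point of $U$, and let
$$Z=\{u:b_1(u)\in\mathbb R_+c_1\}.$$
This set is closed in $\Omega$, contains $U$, and is a union of $\{2,3\}$-leaves.

On $Z$, the maps $g(u)$ are block triangular for the partition $\{2,3\},\{1\}$, with first pivot $a_2+a_3$. By Lemma 2, $a_2$ and $a_3$ are functions of this pivot on $Z$. The pivot runs through all of $\Omega_{\{2,3\}}$ on each leaf in $Z$, so $2\rightleftarrows3$ throughout $Z$. Consequently the component $U$ is closed in $\Omega$, and $U=\Omega$.

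Since the ray of $b_1$ is constant, no arrow enters $1$. The arrows are therefore $1\to2$, $1\to3$ and $2\rightleftarrows3$ everywhere. ∎

**Lemma 7.** *Let $\mathcal J$ be arbitrary and let $g(e)=\mathrm{id}$. There is an ordered partition into elementary sets for which every $g(u)$ is block triangular.*

*Proof.* Fix an elementary pair $\{i,j\}$, and let $Z$ be the closed set on which $i\to j$ fails. We check that $Z$ contains each elementary leaf through any of its points. Normalize at the point in question, and let $I$ be elementary.

- If $I\subset\{i,j\}$, the $\{i,j\}$-leaf does not change along $\Lambda_I(e)$.
- If $I$ meets $\{i,j\}$ but is not contained in it, then $\mathcal J_{I\cup\{i,j\}}$ is simple of rank three. Lemma 6 applies to the restricted rule.
- If $I$ is disjoint from $\{i,j\}$, let $e+y\in\Lambda_I(e)$. By Lemma 3(ii), $\Lambda_{\{i,j\}}(e+y)=\Lambda_{\{i,j\}}(e)+y$. For $u\in\Lambda_{\{i,j\}}(e)$, the maps $P(u+y)$ and $P(u)$ agree on $\mathcal J_{\{i,j\}}$. Lemma 3(i) gives $a_i(u+y)=a_i(u)$.

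By Lemma 3(iv), $Z$ is empty or equals $\Omega$. The arrows thus form a fixed directed graph. It has no directed triangle by Lemma 6, and two indices are joined exactly when they belong to the same simple ideal.

In a shortest directed cycle of length at least three, an arrow between the first and third vertices would produce a triangle or a shorter such cycle. So all directed cycles have length two. Within a strongly connected component, every pair is therefore joined in both directions, and the component has at most two vertices. Order the components so that no arrow leaves any initial union $F=F_l$.

The set
$$Z_F=\{u:g(u)\mathcal J_F=\mathcal J_F\}=\{u:a_i(u)\in\mathcal J_F\text{ for all }i\in F\}$$
is closed and contains $e$. Consider an elementary $I$-leaf through $u\in Z_F$ and an index $i\in F$. If $i\notin I$, then $a_i$ is constant on the leaf. If $i\in I\subset F$, it stays in $g(u)\mathcal J_I\subset\mathcal J_F$. If $I=\{i,j\}$ with $j\notin F$, its ray is constant. Lemma 3(iv) gives $Z_F=\Omega$. ∎

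It remains to describe the blocks of rank two. A simple algebra of rank two is $\mathbb R\times\mathbb R^{d+1}$ with the second-order cone. The rays of $\Omega$ form the open unit ball, whose chords are the geodesics of the Klein model of hyperbolic space. Write $a_i(u)\in\mathbb R_+(1,p_i)$ with $|p_i|=1$. A rule then assigns to $u$ an oriented chord $(p_1,p_2)$ through the point representing $u$. Every such assignment comes from a rule: decompose $u=a_1+a_2$ along the two rays, and observe that the elements $P(u)^{-1/2}a_i$ form a Jordan frame.

**Lemma 8.** *A rule on a simple algebra of rank two is admissible if and only if its oriented chords partition the ball and any two of them satisfy*
$$|p_1-p_2'|\,|p_1'-p_2|\ \ge\ |p_1-p_2|\,|p_1'-p_2'|. \tag{3.5}$$

*Proof.* We have $b_1\in\mathbb R_+(1,-p_2)$ and $b_2\in\mathbb R_+(1,-p_1)$. Hence, for both indices,
$$\langle a_i,b_i'\rangle\langle a_i',b_i\rangle=\frac{|p_1-p_2'|^2\,|p_1'-p_2|^2}{|p_1-p_2|^2\,|p_1'-p_2'|^2}.$$
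Thus (3.5) is (3.1). It is necessary by Lemma 3(iii), and it implies (2.4) by the arithmetic–geometric mean inequality. Lemma 3(iii) also shows that all points over an assigned chord are assigned that same chord. ∎

The chords issuing from one boundary point give a triangular rule. Parallel chords with a common orientation also satisfy (3.5): if their half-lengths are $\ell,\ell'$, each factor on the left is at least $\ell+\ell'$. In the disc, one may join the boundary point at angle $\theta$ to the one at angle $-\psi(\theta)$, for any increasing homeomorphism $\psi$ of $(0,\pi)$. In that case (3.5) follows from Ptolemy's theorem.

**Theorem 1.** *For an arbitrary scaling rule $g$ on a Euclidean Jordan algebra, the following statements are equivalent.*

(a) *Every SCO problem has at most one $w$-center for every $w\in\mathcal D$.*

(b) *Every monotone problem has at most one $w$-center for every $w\in\mathcal D$.*

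(c) *After a translation, all $g(u)$ are block triangular for one ordered partition $I_1,\dots,I_m$ into elementary sets. For each block of size two,*
$$g(u)_{[l]}c_i=g^l(u_{[l]})c_i,\qquad i\in I_l,$$
*where the rule $g^l$ is given by a partition of the ball into oriented chords satisfying (3.5).*

*Each choice of the ordered partition and of the chord families in (c) determines exactly one block triangular rule, where rules with the same maps $a_i$ are identified.*

*Proof.* Statements (a) and (b) are equivalent by Lemma 1. If (a) holds, Lemma 7 gives the partition. By Lemma 2, the diagonal blocks define admissible rules depending only on the pivots, and Lemma 8 gives (c). Conversely, (2.4) is automatic in rank one, so Lemmas 8, 2 and 1 show that (c) implies (a).

Given the data in (c), choose a block triangular $h$ with $he=u$. The elements $h_{[l]}^{-1}g^l(u_{[l]})c_i$, together with the $c_i$ from the blocks of size one, form a Jordan frame $c_i'$. The automorphisms of a simple algebra act transitively on its ordered frames [6, Theorem IV.2.5], so some automorphism $k$ of $\mathcal J$ satisfies $kc_i=c_i'$ for all $i$. Take $g(u)=hk$. Any other choice differs from it by a block triangular automorphism of the algebra that fixes every $c_i$. ∎

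For real symmetric matrices, Theorem 1 says that a factorization $U=G(U)G(U)^T$ of the NT matrix gives unique centers for all positive diagonal weights only if it is a block Cholesky factorization with $1\times1$ and $2\times2$ pivots, up to a fixed congruence and a renumbering.

A rule is *primal–dual symmetric* if $a_i(u^{-1})=b_i(u)$ for all $i$ and $u$. This means that, for diagonal weights, the equation $v(x,s)^2=w$ is unchanged when $x$ and $s$ are interchanged.

**Corollary 1.** *An admissible primal–dual symmetric rule exists if and only if every simple ideal of $\mathcal J$ has rank at most two.*

*Proof.* In rank two, duality sends the chord $(p_1,p_2)$ to $(-p_2,-p_1)$. It preserves a family of parallel chords, and direct sums give the required rule.

Suppose that an ideal has rank at least three and that such a rule exists. By Theorem 1, $g(u)\mathcal J_F$ is constant for some set $F$ containing some, but not all, indices of that ideal. Symmetry makes $g(u)^{-*}\mathcal J_F$ constant. Passing to dual faces, $g(u)\mathcal J_{F^c}$ is constant as well. All points $u=g(u)e$ then lie in the fixed proper subspace $g(e)(\mathcal J_F+\mathcal J_{F^c})$, which is impossible. ∎

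The next statement does not mention scaling rules. It is a converse to the construction of weighted barriers from principal minors in [3, 4].

**Corollary 2.** *Let $\mathcal J$ be simple, and let $f_1,\dots,f_r$ be differentiable convex functions on $\Omega$. Suppose that for all $x\in\Omega$ and $w_1,\dots,w_r>0$, the element*
$$P(x^{1/2})s,\qquad s=-\sum_iw_i\nabla f_i(x),$$
*has the eigenvalues $w_1,\dots,w_r$. Then there are $h\in G$ and an ordered partition into sets of size at most two such that, for every $l$ and $J=I_l\cup\dots\cup I_m$,*
$$\sum_{j\in J}f_j(hx)=-\log\det\nolimits_{\mathcal J_J}(Q_Jx)+\text{constant}.$$

*Proof.* By continuity in $w$, the elements $-P(x^{1/2})\nabla f_i(x)$ are primitive idempotents. Their sum is $e$, so they form a Jordan frame. Hence $-\nabla f_i=b_i$ for some rule $g$. In particular, $f_i(tx)=f_i(x)-\log t$, and $\sum_if_i+\log\det$ is constant. The gradient inequality at $x$, applied to the point $x'/\langle b_i(x),x'\rangle$, gives
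$$f_i(x')\ge f_i(x)-\log\langle b_i(x),x'\rangle. \tag{3.6}$$

Thus $f_i(\sum_jt_ja_j(x))\ge f_i(x)-\log t_i$ for positive $t_j$. Summing over $i$ shows that each of these inequalities is an equality. Replace $x'$ in (3.6) by $\sum_jt_ja_j(x')$, with $t_i=1$ and the other $t_j\downarrow0$. We obtain
$$\langle a_i(x'),b_i(x)\rangle\ge\exp\big(f_i(x)-f_i(x')\big),$$
which implies (2.4).

Apply Theorem 1 and translate. The last diagonal block of $g(x)$ for the partition $J^c,J$ sends $e_J$ to $Q_Jx$. Hence $\sum_{j\in J}b_j(x)=(Q_Jx)^{-1}$ in $\mathcal J_J$, and integration gives the result. ∎

Every weight is diagonal in some frame, but a single rule cannot serve all frames.

**Theorem 2.** *Suppose that $\mathcal K$ is not polyhedral. For every scaling rule, there are $w\in\Omega$ with $\lambda_{\max}(w)/\lambda_{\min}(w)\le225$ and an SCO problem with two distinct $w$-centers.*

*Proof.* Assume the contrary. By the argument of Lemma 1, applied on the segment from $e$ to $v$, the form (2.5) is negative whenever the eigenvalues of $v$ lie in $[1,15]$.

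Let $c,c'$ be orthogonal primitive idempotents, and put $z=c-c'$ and $v=8e-7z$. The eigenvalue of $v$ at $c$ is $1$. For $u'=g(u)\exp(tc)$, write
$$g(u)^{-1}g(u')=Rk,\qquad R=P(\exp(tc/2)),$$
where $k$ is an automorphism of the algebra. With $\eta=2\sinh(|t|/2)$, we have $(R+R^{-1})v=2v+\eta^2c$. Thus $\Phi(v)\le0$ gives
$$\|kv-v\|^2\le\eta^2\langle kv,c\rangle\le\eta^2(1+\|kv-v\|).$$
Consequently
$$\|k^{-1}z-z\|=\tfrac17\|kv-v\|\le\tfrac17(\eta+\eta^2). \tag{3.7}$$

The algebra contains a copy of the real symmetric $2\times2$ matrices, with an identity $f$ of rank two. Add $e-f$ to its positive definite elements of determinant one. With the metric $\|P(u)^{-1/2}\dot u\|/\sqrt2$, the resulting surface is a hyperbolic plane of curvature $-1$. Its unit-speed geodesics are the curves $t\mapsto u(t,-t)$, where
$$u(\sigma,\tau)=h\big(\exp(\sigma)f_1+\exp(\tau)f_2+e-f\big)$$
for suitable $h\in G$ and primitive idempotents with $f_1+f_2=f$.

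The elements $c=g(u)^{-1}\partial_\sigma u$ and $c'=g(u)^{-1}\partial_\tau u$ are orthogonal primitive idempotents. Increasing $\sigma$ by $t$ replaces $z=c-c'$ by $k^{-1}z$, with $k$ as above. By (3.7) and subdivision, $z$ is $\frac17$-Lipschitz in $\sigma$, and likewise in $\tau$. Along a geodesic, the unit vector $g(u)^{-1}\dot u/\sqrt2=z/\sqrt2$ therefore moves with speed at most $\sqrt2/7$.

Traverse an equilateral geodesic triangle with angles $\pi/6$. Its side length is $\ell=\operatorname{arcosh}(3+2\sqrt3)<2.56$. At each vertex, the incoming and outgoing unit vectors make the angle $5\pi/6$. The unit vectors at the midpoints of the three sides thus make pairwise angles of at least
$$\frac{5\pi}6-\frac{\sqrt2}{7}\,\ell>\frac{2\pi}3 .$$
Their sum would have negative squared norm, a contradiction. ∎

In particular, the rule $g(u)=P(u)^{1/2}$ is not admissible for any frame of a nonpolyhedral cone. It is equivariant under automorphisms of the algebra, so admissibility for one frame would imply admissibility for all frames.

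## 4. Iteration bound

We now show that every rule in Theorem 1 supports a full-NT step method, although the rule need not be differentiable. Throughout this section the problem is monotone, $g$ is admissible, and $w\in\mathcal D$ has largest eigenvalue $1$.

**Lemma 9.** *Let $0<t\le1$, and let $(x,s)$ be strictly feasible with $\delta=\delta(x,s;t)\le t^2/8$. Then the full step (2.6) is strictly feasible, and*
$$\delta(x^+,s^+;t)\le(1-t/2)\,\delta .$$

*Proof.* We may assume $\delta>0$. Replace $(x,s)$ by $(g(u)^{-1}x,g(u)^*s)$ and normalize the rule at $u$. This does not change the vectors $v(\cdot,\cdot)$. Write $\bar v=\bar v(t)$ and $z=(d_x-d_s)/2$. Then
$$x^+=\bar v+z,\qquad s^+=\bar v-z,\qquad\|z\|^2=\delta^2-\langle d_x,d_s\rangle\le\delta^2 .$$
Put $\rho=\delta/t\le t/8$. For $\alpha\in[0,1]$, the points $x_\alpha=\bar v+\alpha z$ and $s_\alpha=\bar v-\alpha z$ lie between $(1-\rho)\bar v$ and $(1+\rho)\bar v$ in the cone order. This proves strict feasibility.

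Let $u_\alpha$ be their scaling point. Put $h=g(u_\alpha)$, $v_\alpha=v(x_\alpha,s_\alpha)$, $\bar x=h\bar v$ and $\bar s=h^{-*}\bar v$. The function
$$\delta_\alpha=\|v_\alpha-\bar v\|=\|P(u_\alpha)^{-1/2}(x_\alpha-\bar x)\|$$
is Lipschitz and vanishes at $0$. It satisfies $\delta_\alpha^2=\langle x_\alpha-\bar x,s_\alpha-\bar s\rangle$. Differentiating gives, almost everywhere,
$$2\dot\delta_\alpha\le\|h^{-1}z-h^*z\|+\|h^{-1}\dot{\bar x}+h^*\dot{\bar s}\|. \tag{4.1}$$

Let $y=h^{-1}\dot u_\alpha=\sum_iy_ic_i+\sum_{i<j}y_{ij}$ be the Peirce decomposition. Differentiating $x_\alpha=P(u_\alpha)s_\alpha$ gives $2y\circ v_\alpha=h^{-1}z+h^*z$.

If $\lambda$ is an eigenvalue of $u_\alpha$ with idempotent $c$, then $\langle x_\alpha,c\rangle=\lambda^2\langle s_\alpha,c\rangle$. Hence $\lambda^{\pm2}\le(1+\rho)/(1-\rho)$. Since $h$ is $P(u_\alpha)^{1/2}$ times an orthogonal map, we obtain
$$\|h^{-1}z-h^*z\|\le\frac{2\rho\delta}{\sqrt{1-\rho^2}},\qquad\|y\circ v_\alpha\|\le\frac{\delta}{\sqrt{1-\rho^2}}. \tag{4.2}$$

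Next we bound the last term of (4.1). The derivative of a curve in $\mathcal K$ passing through $c_i$ has no component in $\mathcal J_{\{i\}^c}$. Using $\sum_ia_i=u_\alpha$ and $a_i=P(u_\alpha)b_i$, we get, almost everywhere,
$$h^{-1}\dot a_i=y_ic_i+\sum_{j\ne i}\beta_{ij},\qquad h^*\dot b_i=-y_ic_i-\sum_{j\ne i}\beta_{ji},$$
where $\beta_{ij}\in V_{ij}$ and $\beta_{ij}+\beta_{ji}=y_{ij}$.

By Lemma 3(iii), we may rescale $(a_i,b_i)$ along the curve so as to cancel the terms $y_ic_i$. Then (2.4) yields $\sum_{j\ne i}\langle\beta_{ij},\beta_{ji}\rangle\ge0$. By Theorem 1, one of $\beta_{ij},\beta_{ji}$ vanishes when $i$ and $j$ lie in different blocks. So at most one term of this sum is nonzero, and $\|\beta_{ij}-\beta_{ji}\|\le\|y_{ij}\|$ for every pair. As the eigenvalues of $\bar v$ lie in $[t,1]$,
$$\|h^{-1}\dot{\bar x}+h^*\dot{\bar s}\|=\Big\|\sum_{i<j}(\bar v_i-\bar v_j)(\beta_{ij}-\beta_{ji})\Big\|\le2(1-t)\|y\circ\bar v\|. \tag{4.3}$$

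As long as $\delta_\alpha\le\delta$, we have $\|y\circ(v_\alpha-\bar v)\|\le\delta\|y\|\le\rho\|y\circ\bar v\|$. Thus $\|y\circ\bar v\|\le\|y\circ v_\alpha\|/(1-\rho)$, and (4.1)–(4.3) give
$$\dot\delta_\alpha\le\frac{1-t+\rho}{(1-\rho)^2}\,\delta\le\frac{1-7t/8}{1-t/4}\,\delta\le(1-t/2)\,\delta .$$
Therefore $\delta_\alpha$ never reaches $\delta$ on $[0,1]$, and integration proves the claim. ∎

**Theorem 3.** *Let $g$ satisfy the conditions of Theorem 1. Then every strictly feasible monotone problem has exactly one $w$-center for each $w\in\mathcal D$. If $\lambda_{\max}(w)=1$ and the initial pair satisfies $\|v(x,s)-e\|\le1/8$, the Algorithm finds a strictly feasible pair with $\|v(x,s)^2-w\|\le\varepsilon$ in at most*
$$\big\lceil10(\kappa-1)\sqrt r\,\big\rceil+\Big\lceil2\sqrt\kappa\,\log\frac1\varepsilon\Big\rceil$$
*iterations.*

*Proof.* We claim that $\delta(x,s;t)\le t^2/8$ at the start of each iteration. This holds initially. Since $0\le t-t^+\le t^3/(20\sqrt r)$, Lemma 9 gives
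$$\delta(x^+,s^+;t^+)\le\frac{t^2}8-\frac{t^3}{16}+\sqrt r\,(t-t^+)\le\frac{t^2}8-\frac{t^3}{80}\le\frac{(t^+)^2}8 .$$

Each update that does not reach $\kappa^{-1/2}$ increases $t^{-2}$ by at least $1/(10\sqrt r)$. So $\bar v(t)=w^{1/2}$ after at most $\lceil10(\kappa-1)\sqrt r\rceil$ iterations. From then on, each step multiplies $\delta$ by at most $1-1/(2\sqrt\kappa)$. The iteration bound follows from $\delta\le1/8$ and $\|v^2-w\|\le(2+\delta)\delta$.

For existence, recall that a strictly feasible monotone problem has a central point $(x^0,s^0)$ with $x^0\circ s^0=e$ [7, 17]. Start there and omit the stopping test. Monotonicity gives
$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\|v\|^2+r,$$
so the iterates are bounded. Moreover, $\det(x)\det(s)=\det(v)^2$ tends to $\det(w)>0$. Every cluster point is therefore strictly feasible, and it is a $w$-center because $\delta$ is continuous. Uniqueness is Theorem 1(b). ∎

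## 5. Concluding remarks

For factors that depend on the NT point alone, uniqueness of the centers for all positive weights in one frame forces a block Cholesky structure. Apart from a fixed automorphism and the choice of blocks, the only freedom lies in the blocks of rank two, where it is described by (3.5). A full-NT step method works for every rule of this form, whereas the symmetric square root is excluded on every nonpolyhedral cone.

The classification does not cover factors that also depend on $v$ or on the eigenvalues of the weight. We have also not tried to optimize the dependence of the iteration bound on $\kappa$.
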